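# A SHORT PROOF OF ASYMPTOTIC NORMALITY FOR KERNEL CONDITIONAL DENSITY ESTIMATES

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give an elementary proof of the central limit theorem of Chen, Linton and Robinson (2001) for kernel conditional density estimates, under both of their mixing conditions and with their mixing rates. One identity compares the characteristic function of the kernel sums with that for independent summands. The theorem is false exactly as printed, so we make three amendments and show by example that none can be omitted. A maximum in the bandwidth condition becomes a minimum. To control bias, either the densities are bounded or the kernel has cubic decay. In the strong mixing case, but not the Markov one, joint densities of up to four observations are locally bounded, uniformly in the lag.

Keywords: Conditional density estimation; central limit theorem; strong mixing; Markov process.
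JEL No.: C22

## 1 Introduction

A kernel estimate computed from a weakly dependent time series usually has the limit distribution it would have if its summands were independent. Results of this kind go back to Roussas (1969) and Rosenblatt (1970) for Markov sequences, and to Robinson (1983) for strongly mixing ones. Theorem 3 of Chen, Linton and Robinson (2001), henceforth CLR, gives such a result for a conditional density estimate whose numerator and denominator may have different bandwidths. It covers strongly mixing processes, and Markov processes with summable β-mixing coefficients. For the proof, CLR refer to Robinson (1983, Lemma 7.1) and to inequalities of the type in Viennet (1997).

The customary argument first finds the variance of the dependent sum. It then cuts the sum into big and small blocks, discards the small ones, decouples the big ones and checks a Lindeberg condition for them; see Schafgans and Zinde-Walsh (2026) for a recent instance. Blocks can be avoided by Lindeberg's replacement method, as developed by Rio (1995), Dedecker (1998), Coulon-Prieur and Doukhan (2000) and Neumann (2013). The most direct argument we know under a comparable mixing rate and minimal bandwidth conditions is that of El Machkouri (2011), for a marginal density. It expands a test function by Taylor's formula, and must then deal with dependence separately in the linear term, the quadratic term and a remainder. Longla, Peligrad and Sang (2015) use martingales for Markov chains, assuming reversibility and a stronger bandwidth condition.

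We remove the dependence before making any expansion. Two telescoping sums express the difference between the actual characteristic function and that for independent summands as a sum of covariances, one for each pair of times; see (3.7) below. The first telescoping is the one behind Newman's (1980) inequality and Lemma 3 of Bardet, Doukhan, Lang and Ragache (2008). The second is the device of Rio (1995) and Dedecker (1998), also used by El Machkouri. The simplification comes from applying both directly to the exponentials of the uncentred kernel weights. It remains only to bound near and distant pairs. We need neither the variance of a dependent sum, nor a law of large numbers for squares, nor big and small blocks, nor any limit theorem for dependent variables. From the theory of mixing we use only the covariance inequality for bounded variables.

Section 2 defines the estimate, and Section 3 contains the assumptions and the proof. Three of the assumptions differ from CLR's: B corrects their bandwidth condition, T requires bounded densities or a kernel with cubic decay, and J, imposed only in the strong mixing case, bounds certain joint densities locally. Section 4, which the proof does not use, shows that the theorem fails if any one of these changes is omitted.

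## 2 The Estimate and its Bandwidths

We observe $X_1,\ldots,X_{n+1}$ from a stationary sequence. Let $f(\cdot,\cdot)$ be the density of $(X_{k+1},X_k)$ and $f(x)=\int f(v,x)dv$ its marginal. Thus $f(v\mid x)=f(v,x)/f(x)$ is, as in CLR, a probability density in $v$ at every $x$ with $f(x)>0$. Fix $y$ and $z$, not necessarily distinct. With $K_a(x)=K(x/a)/a$, put

$$\widehat f_{aa}(y,z)=\frac1n\sum_{k=1}^nK_a(y-X_{k+1})K_a(z-X_k),\qquad \widehat f_c(z)=\frac1n\sum_{k=1}^nK_c(z-X_k).$$

The estimate of $f(y\mid z)$ is

$$\widehat f_{aac}(y\mid z)=\widehat f_{aa}(y,z)/\widehat f_c(z),$$

defined arbitrarily when the denominator vanishes. The positive bandwidths $a$ and $c$ depend on $n$, the leading choices being $c=a^2$ and $c=a$. We treat all choices together by writing

$$h=\min(a^2,c),\qquad \kappa=\int K(u)^2du.$$

## 3 Asymptotic Theory of the Estimate

Let $\alpha_j$ be the supremum of $|P(F\cap F')-P(F)P(F')|$ over $k\geq1$, $F\in\sigma(X_l,l\le k)$ and $F'\in\sigma(X_l,l\ge k+j)$. The following five assumptions are those of CLR.

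**Assumption P:** $\{X_k\}$ is strictly stationary, $f(\cdot)$ is continuous and positive, and $(X_1,X_k)$ has a continuous density for each $k\ge2$.

**Assumption M$_\alpha$:** $\sum_{j\ge N}\alpha_j=o(1/N)$ as $N\to\infty$.

**Assumption M$_\beta$:** $\{X_k\}$ is an aperiodic, positive Harris recurrent Markov chain with $j$-step transition densities $f_j(v\mid x)$, and the coefficients $\beta_j=\iint|f_j(v\mid x)-f(v)|f(x)\,dv\,dx$ are summable.

**Assumption K:** $K$ is a bounded symmetric probability density, $\int u^2K(u)du<\infty$, and $|u|K(u)\to0$ as $|u|\to\infty$.

**Assumption D:** $f(\cdot)$ and $f(\cdot,\cdot)$ have continuous second derivatives at $z$ and $(y,z)$ respectively.

The next three contain the amendments.

**Assumption B:** $a\to0$, $c\to0$ and $nh\to\infty$.

**Assumption T:** Either $f(\cdot)$ and $f(\cdot,\cdot)$ are bounded, or $|u|^3K(u)$ is bounded.

**Assumption J:** For each $j\ge2$, every subvector of $(X_k:k\in\{1,2,j,j+1\})$ has a density. These densities are bounded, uniformly in $j$, when all their arguments lie in some fixed neighbourhood of $\{y,z\}$.

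**Remarks:** (1) CLR print $n\max(a^2,c)\to\infty$ in B. The minimum is evidently intended, since they reduce B to $na^2\to\infty$ when $c=a$.

(2) T concerns only the bias. It is automatic for unimodal kernels satisfying K, because then $u^3K(u)\le3\int_0^us^2K(s)ds$ for $u>0$.

(3) J is the counterpart, for pairs, of the bound on bivariate densities commonly imposed in estimating a marginal density (e.g. Bosq, Merlevède and Peligrad, 1999). We use it only with M$_\alpha$, and only to obtain (3.4).

(4) From M$_\beta$ we use only the Markov property and $\sum\alpha_j<\infty$; conditioning $F'$ on $X_{k+j}$ shows that $\alpha_j\le\beta_j$. Both properties survive time reversal, so the proof also covers conditioning $X_k$ on $X_{k+1}$, the other ordering that appears in CLR.

Throughout, $n$ is large and $C$ denotes constants not depending on $n$. For complex variables we write $\operatorname{Cov}(\zeta,\zeta')=E\zeta\zeta'-E\zeta E\zeta'$. If $\zeta$ is a bounded function of $(X_l,l\le k)$ and $\zeta'$ is a bounded function of $(X_l,l\ge k+j)$, then

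$$|\operatorname{Cov}(\zeta,\zeta')|\le16\,\alpha_j\|\zeta\|_\infty\|\zeta'\|_\infty. \tag{3.1}$$

This is Theorem 17.2.1 of Ibragimov and Linnik (1971), applied to real and imaginary parts.

Let $I$ be the compact set of points within a fixed distance $\delta>0$ of $y$ or $z$. When J is assumed, take $I$ inside the neighbourhood given there. Define

$$p(x)=K_a(z-x)1_I(x),\qquad q(x)=K_a(y-x)1_I(x),\qquad r(x)=K_c(z-x)1_I(x),$$

$$A_k=p(X_k)q(X_{k+1}),\qquad B_k=r(X_k),\qquad W_k=A_k+B_k,$$

and let $\bar A,\bar B$ be the averages over $k\le n$. Each of $p,q,r$ has integral at most one, while $p,q\le C/a$ and $r\le C/c$. Since continuous densities are bounded on compact sets,

$$0\le W_k\le C/h,\qquad EW_k\le C. \tag{3.2}$$

We begin with the moments of a single summand, in which mixing plays no part.

**Lemma 1** *Let P, K, B and D hold, and suppose that*

$$h/a^2=\min(1,c/a^2)\to\lambda_1,\qquad h/c=\min(1,a^2/c)\to\lambda_2. \tag{3.3}$$

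*Then $EA_1=f(y,z)+O(a^2)$, $EB_1=f(z)+O(c^2)$, and $h$ times the variance matrix of $(A_1,B_1)$ tends to*

$$\Sigma=\operatorname{diag}\{\lambda_1\kappa^2f(y,z),\ \lambda_2\kappa f(z)\}.$$

*If T also holds, then $E|\widehat f_{aa}(y,z)-\bar A|=O(a^2)$ and $E|\widehat f_c(z)-\bar B|=O(c^2)$.*

*Proof.* The function $g=f(\cdot,\cdot)1_{I\times I}$ is bounded. By D it therefore differs from its tangent plane at $(y,z)$ by at most $C$ times the squared distance from that point, on all of $\mathbb R^2$. Symmetry of $K$ and dominated convergence give, respectively,

$$EA_1=\iint K(s)K(t)g(y-as,z-at)\,ds\,dt=f(y,z)+O(a^2),$$

$$a^2EA_1^2=\iint K(s)^2K(t)^2g(y-as,z-at)\,ds\,dt\to\kappa^2f(y,z).$$

Likewise $EB_1=f(z)+O(c^2)$ and $cEB_1^2\to\kappa f(z)$. Bounding $p$ by $C/a$ gives $hEA_1B_1\le Ch/a\le Ca$. This proves the first assertion.

The differences in the second assertion are nonnegative. If the densities are bounded, the first has mean at most $C\int_{|s|>\delta/a}K(s)ds=O(a^2)$. If $|u|^3K(u)$ is bounded, then $K_a(z-\cdot)\le p+Ca^2$ and $K_a(y-\cdot)\le q+Ca^2$, and the mean is again $O(a^2)$. The denominator is treated in the same way. ∎

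We next show that large weights seldom occur close together in time. Property (3.4) is analogous to Leadbetter's (1974) condition D′ for extremes.

**Lemma 2** *Let P, K and B hold, with either J or M$_\beta$. If $N=N_n$ are positive integers with $Nh\to0$, then*

$$h\sum_{k=1}^NEW_1W_{1+k}\to0. \tag{3.4}$$

*Under M$_\beta$ we also have $E(W_1+\cdots+W_N\mid X_1)\le C/h$.*

*Proof.* The density of $(X_1,X_2,X_3)$ is bounded on $I^3$, either by J or because it equals the continuous function $f(x_1)f(x_2\mid x_1)f(x_3\mid x_2)$. Expand $W_1W_2$ and bound the factor $q(X_2)$ by $C/a$. In each term the remaining factors involve distinct observations, so $hEW_1W_2\le Ch/a\to0$. For $k\ge2$ the observations are already distinct, so J gives $EW_1W_{1+k}\le C$, and (3.4) follows.

Under M$_\beta$, write $Qg(x)=\int g(v)f(v\mid x)dv$ and put

$$w=p\,Qq+r,\qquad U=w+Qw+\cdots+Q^{N-1}w,\qquad \Delta=\sup_IQU.$$

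Then $U(X_1)=E(W_1+\cdots+W_N\mid X_1)$. Since $w$ vanishes off $I$, the chain accumulates nothing before it first enters $I$, and at most $N$ terms then remain. Hence $\sup U=\sup_IU$, which is the classical maximum principle (see Revuz, 1984). As $U\le w+QU$,

$$\sup U\le C/h+\Delta. \tag{3.5}$$

Fix $\eta\in(0,1)$. By Dini's theorem there is an $m$ such that $\int_{-m}^mf(v\mid x)dv\ge1-\eta$ for all $x\in I$. By continuity and positivity there is an $L$ such that $f(v\mid x)\le Lf(v)$ for $|v|\le m$, $x\in I$. Therefore

$$\Delta\le L\,EU(X_1)+\eta\sup U\le CLN+\eta(C/h+\Delta),$$

with $C$ not depending on $\eta$. So $\limsup h\Delta\le C\eta/(1-\eta)$, and hence $h\Delta\to0$. With (3.5), this proves the last assertion of the lemma.

Finally, $A_1$ vanishes unless $X_2\in I$, and $B_1$ vanishes unless $X_1\in I$. The Markov property thus gives

$$\sum_{k=2}^NEW_1W_{1+k}\le E\{A_1\,QU(X_2)\}+E\{B_1\,QU(X_1)\}\le C\Delta=o(1/h).\qquad∎$$

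We can now establish the central limit theorem.

**Theorem 3** *Let P, K, B, D and T hold. Assume either M$_\beta$, or both M$_\alpha$ and J. Suppose that the limits (3.3) exist and that*

$$nh\max(a^4,c^4)\to0. \tag{3.6}$$

*Then*

$$\sqrt{nh}\,\{\widehat f_{aac}(y\mid z)-f(y\mid z)\}\Longrightarrow\mathcal N(0,V),\qquad V=\frac{\kappa f(y\mid z)}{f(z)}\{\lambda_1\kappa+\lambda_2f(y\mid z)\}.$$

*For $c=a^2$ and $c=a$, the bandwidth conditions reduce to $na^2\to\infty$ and $na^6\to0$, the norming is $\sqrt{na^2}$, and $(\lambda_1,\lambda_2)$ equals $(1,1)$ and $(1,0)$ respectively.*

*Proof.* Fix real $s,t$ and put

$$\xi_k=\sqrt{h/n}\,(sA_k+tB_k),\qquad G_k=e^{i\xi_k}-1,\qquad \Pi_k=e^{i(\xi_1+\cdots+\xi_k)},\qquad \phi=Ee^{i\xi_1},$$

with $\Pi_0=1$. Then $E\Pi_k-\phi E\Pi_{k-1}=\operatorname{Cov}(\Pi_{k-1},G_k)$. Multiply by $\phi^{n-k}$, sum over $k$, and substitute $\Pi_{k-1}=1+\sum_{j<k}\Pi_{j-1}G_j$. This gives

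$$E\Pi_n-\phi^n=\sum_{1\le j<k\le n}\phi^{n-k}\operatorname{Cov}(\Pi_{j-1}G_j,\,G_k). \tag{3.7}$$

We show that the right side tends to zero, using $|\phi|\le1$, $|\Pi_{j-1}|=1$ and

$$|G_k|\le|\xi_k|\le C\sqrt{h/n}\,W_k\le C/\sqrt{nh}. \tag{3.8}$$

Let $Nh\to0$. By (3.2) and Lemma 2, the pairs with $k-j\le N$ contribute at most

$$Ch\sum_{k=1}^N\{EW_1W_{1+k}+(EW_1)^2\}\to0.$$

The other pairs contribute at most $C\tau(N)/h$, for a function $\tau(N)=o(1/N)$ that depends only on the mixing coefficients. To see this, note that $\Pi_{j-1}G_j$ is a function of $X_1,\ldots,X_{j+1}$.

*Under M$_\alpha$*, (3.1) and (3.8) bound each term by $C\alpha_{k-j-1}/(nh)$. We take $\tau(N)=\sum_{l\ge N}\alpha_l$.

*Under M$_\beta$*, fix $j$ and $l\ge1$, and let $H$ be the sum of $\phi^{n-k}G_k$ over those $k\le n$ with $lN<k-j\le(l+1)N$. By the Markov property, replacing $H$ by $E(H\mid X_{j+1+lN})$ leaves its covariance with $\Pi_{j-1}G_j$ unchanged. This conditional expectation is bounded by $C/\sqrt{nh}$, by (3.8) and Lemma 2. So (3.1) bounds the covariance by $C\alpha_{lN}/(nh)$. Since the $\alpha_j$ are nonincreasing and summable, we may take

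$$\tau(N)=\sum_{l\ge1}\alpha_{lN}\le\frac2N\sum_{j>N/2}\alpha_j=o(1/N).$$

In either case $\tau(\lceil\epsilon/h\rceil)/h\to0$ for each fixed $\epsilon>0$, and hence also for some sequence $\epsilon=\epsilon_n\to0$. Choosing $N=\lceil\epsilon_n/h\rceil$ proves that $E\Pi_n-\phi^n\to0$.

The rest is the calculation for independent summands. By Lemma 1, $n\operatorname{Var}\xi_1\to\sigma^2=(s,t)\Sigma(s,t)'$, and by (3.8), $\|\xi_1\|_\infty\to0$. Hence

$$\phi e^{-iE\xi_1}=1-\sigma^2/(2n)+o(1/n),$$

so $e^{-inE\xi_1}E\Pi_n\to e^{-\sigma^2/2}$. As $s,t$ were arbitrary,

$$\sqrt{nh}\,(\bar A-EA_1,\ \bar B-EB_1)\Longrightarrow\mathcal N(0,\Sigma). \tag{3.9}$$

By Lemma 1 and (3.6), $\sqrt{nh}\,(\widehat f_{aa}(y,z)-f(y,z),\ \widehat f_c(z)-f(z))$ has the same limit. In particular $\widehat f_c(z)\to f(z)>0$ in probability. Slutsky's theorem, applied to

$$\widehat f_{aac}(y\mid z)-f(y\mid z)=\frac{\{\widehat f_{aa}(y,z)-f(y,z)\}-f(y\mid z)\{\widehat f_c(z)-f(z)\}}{\widehat f_c(z)},$$

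now gives a centred normal limit with variance $\{\Sigma_{11}+f(y\mid z)^2\Sigma_{22}\}/f(z)^2=V$. ∎

If T and (3.6) are dropped, the theorem still holds with centring at the ratio of expectations:

$$\sqrt{nh}\,\Big\{\widehat f_{aac}(y\mid z)-\frac{E\widehat f_{aa}(y,z)}{E\widehat f_c(z)}\Big\}\Longrightarrow\mathcal N(0,V). \tag{3.10}$$

Indeed, neither condition was used for (3.9). Because $|u|K(u)\to0$, the functions $p,q,r$ differ from the untruncated kernels by $o(1)$, uniformly. The part discarded from each summand therefore has mean $o(1)$ and is uniformly $o(1/a)$, hence $o(h^{-1/2})$. By (3.1) and $\sum\alpha_j<\infty$, the averages of these parts have variance $o(1/(nh))$. Thus (3.9) holds for $\widehat f_{aa}$ and $\widehat f_c$ centred at their means. These means tend to $f(y,z)$ and $f(z)$, so Slutsky's theorem gives (3.10).

## 4 The Need for the Amended Assumptions

Each example below satisfies the hypotheses printed in CLR, and all those of Theorem 3 except the one named. In each the conclusion fails. We do not claim that J and T are the weakest possible repairs. Throughout, $c=a$, and $\gamma$ denotes positive constants.

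**Assumption B.** Let the $X_k$ be independent standard normal variables, let $K$ be uniform on $[-\frac12,\frac12]$, and take $a=n^{-2/3}$. Then $n\max(a^2,c)\to\infty$ but $nh\to0$. With probability tending to one, the numerator of the estimate is zero and its denominator is positive. The normalized error therefore tends to zero in probability, although $V>0$.

**Assumption J.** Keep this kernel and take $a=n^{-1/4}$. Let $\varepsilon_k$, $k\in\mathbb Z$, be independent standard normal variables. Independently of these, and independently for each $k$, choose $X_k$ with equal probabilities from

$$\varepsilon_k,\qquad \varepsilon_{k-2}+\varepsilon_{k-1}-y,\qquad \varepsilon_{k-2}-\varepsilon_{k-3}+z.$$

The sequence is stationary and 3-dependent, so M$_\alpha$ holds. Given the choices, any two distinct observations have one of finitely many nonsingular normal distributions. Thus P, D and T hold, and the bivariate densities are even bounded uniformly in the lag.

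Let $\chi_k$ be the indicator that $|X_k-z|\le a/2$ and $|X_{k+1}-y|\le a/2$. Put

$$S_n=(na^2)^{-1/2}\sum_{k=1}^n(\chi_k-E\chi_k)=\sqrt{nh}\,\{\widehat f_{aa}(y,z)-E\widehat f_{aa}(y,z)\}.$$

With probability $3^{-4}$ the choices give

$$(X_1,X_2,X_3,X_4)=(\varepsilon_1,\ \varepsilon_2,\ \varepsilon_1+\varepsilon_2-y,\ \varepsilon_2-\varepsilon_1+z).$$

In that case $\chi_1=\chi_3=1$ whenever $|\varepsilon_1-z|\le a/4$ and $|\varepsilon_2-y|\le a/4$. Hence $E\chi_1\chi_3\ge\gamma a^2$. All autocovariances of $\chi_k$ are at least $-Ca^4$, and they vanish beyond lag four. Consequently

$$\liminf ES_n^2\ge f(y,z)+2\gamma.$$

Splitting $S_n$ by residues modulo five into sums of independent terms also shows that $ES_n^4\le C$.

Now the bias of the numerator is $O(a^2)$, and $\widehat f_c(z)-f(z)=O_p((na)^{-1/2}+a^2)$. Both are negligible on the scale $(nh)^{-1/2}$. The conclusion of the theorem would therefore imply $S_n\Longrightarrow\mathcal N(0,f(y,z))$. The fourth moment bound would then force $ES_n^2\to f(y,z)$, a contradiction.

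**Assumption T.** Take $y=z=0$ and $a=n^{-1/5}$. Let $\varphi$ be the standard normal density and $\psi$ a smooth density supported in $[-\frac14,\frac14]$. Let $a_k\le\frac12$ be reciprocals of integers, decreasing to zero. Put $\psi_k(u)=\psi(u/a_k)/a_k$ and $g_k=\psi_k-\psi$, and define

$$f(v,u)=\varphi(v)\varphi(u)+\sum_{k\ge1}m_ka_k\,g_k(v-k)\,g_k(u).$$

The terms of the sum have disjoint compact supports, and

$$a_kg_k(v)g_k(u)\ge a_k\psi_k(v)\psi_k(u)-2\sup\psi^2.$$

We can therefore fix $m_k>0$, not depending on the choice of the $a_k$, so small that

$$f(v,u)\ge\tfrac12\varphi(v)\varphi(u)+\sum_{k\ge1}m_ka_k\,\psi_k(v-k)\,\psi_k(u).$$

Then $f(\cdot,\cdot)$ is a smooth density with both marginals equal to $\varphi$. The corresponding stationary Markov chain satisfies Doeblin's condition $f(v\mid u)\ge\varphi(v)/2$. Its two-step transition density is exactly $\varphi$, because $\int g_k=0$ and $f(v\mid u)=\varphi(v)$ for $|v|\le\frac14$. Hence P, M$_\beta$ and D hold. Assumption K holds for the kernel proportional to

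$$1(|u|\le1)+\sum_{k\ge1}k^{-4}a_k^2\,1\big(\big||u|-k/a_k\big|\le1\big).$$

Consider $n=a_k^{-5}$, so that $a=a_k$ and $\sqrt{nh}=a_k^{-3/2}$. The rectangle $|v-k|\le a_k$, $|u|\le a_k$ has probability at least $m_ka_k$, and on it $K_a(v)K_a(u)\ge\gamma k^{-4}$. Adding the contribution from near the origin, given by Lemma 1, we obtain

$$E\widehat f_{aa}(0,0)\ge f(0,0)-Ca_k^2+\gamma m_kk^{-4}a_k.$$

Since the marginal is normal, $E\widehat f_c(0)=f(0)+O(a_k^2)$. Choose $a_k$ decreasing so fast that $m_kk^{-4}a_k^{-1/2}\to\infty$. By (3.10), the normalized error then tends to infinity in probability along this subsequence.

In this example $f(\cdot,\cdot)$ is unbounded. Thus M$_\beta$ does not imply the uniform bound on joint densities attributed to it in Remark (1) of CLR, which is why Lemma 2 is proved without that bound.

## REFERENCES

Bardet, J.-M., Doukhan, P., Lang, G. and Ragache, N. (2008). Dependent Lindeberg central limit theorem and some applications. *ESAIM Probab. Statist.* 12, 154-172.

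Bosq, D., Merlevède, F. and Peligrad, M. (1999). Asymptotic normality for density kernel estimators in discrete and continuous time. *J. Multivariate Anal.* 68, 78-95.

Chen, X., Linton, O. and Robinson, P.M. (2001). The estimation of conditional densities. Discussion Paper EM/01/415, STICERD, London School of Economics.

Coulon-Prieur, C. and Doukhan, P. (2000). A triangular central limit theorem under a new weak dependence condition. *Statist. Probab. Lett.* 47, 61-68.

Dedecker, J. (1998). A central limit theorem for stationary random fields. *Probab. Theory Rel. Fields* 110, 397-426.

El Machkouri, M. (2011). Asymptotic normality of the Parzen-Rosenblatt density estimator for strongly mixing random fields. *Statist. Inference Stoch. Process.* 14, 73-84.

Ibragimov, I.A. and Linnik, Yu.V. (1971). *Independent and Stationary Sequences of Random Variables.* Wolters-Noordhoff, Groningen.

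Leadbetter, M.R. (1974). On extreme values in stationary sequences. *Z. Wahrsch. Verw. Gebiete* 28, 289-303.

Longla, M., Peligrad, M. and Sang, H. (2015). On kernel estimators of density for reversible Markov chains. arXiv:1503.05987.

Neumann, M.H. (2013). A central limit theorem for triangular arrays of weakly dependent random variables, with applications in statistics. *ESAIM Probab. Statist.* 17, 120-134.

Newman, C.M. (1980). Normal fluctuations and the FKG inequalities. *Comm. Math. Phys.* 74, 119-128.

Revuz, D. (1984). *Markov Chains*, 2nd ed. North-Holland, Amsterdam.

Rio, E. (1995). About the Lindeberg method for strongly mixing sequences. *ESAIM Probab. Statist.* 1, 35-61.

Robinson, P.M. (1983). Nonparametric estimators for time series. *J. Time Series Anal.* 4, 185-207.

Rosenblatt, M. (1970). Density estimates and Markov sequences. In *Nonparametric Techniques in Statistical Inference* (M.L. Puri, ed.) Cambridge University Press, Cambridge, 199-210.

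Roussas, G. (1969). Nonparametric estimation of the transition distribution function of a Markov process. *Ann. Math. Statist.* 40, 1386-1400.

Schafgans, M. and Zinde-Walsh, V. (2026). Multivariate kernel regression in vector and product metric spaces. arXiv:2601.03750.

Viennet, G. (1997). Inequalities for absolutely regular sequences: application to density estimation. *Probab. Theory Rel. Fields* 107, 467-492.
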